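\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\bar{\boldsymbol{g}}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Linear-Programming Receivers and\\ Ramanujan Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
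\maketitle

\begin{abstract}
The pseudoconfigurations of a linear-programming (LP) receiver are known to correspond to the valid configurations on finite covers of its factor graph. It is shown that, under a local condition, covers with optimal spectral expansion already suffice. Suppose that the graph of constraints is $(c,d)$-regular, and that the difference between any two words of a local behaviour splits into independently exchangeable blocks of size at most $k$. If $(c-1)(k-1)^2<d-1$, then the marginal vector of every LP pseudoconfiguration is realized exactly on Ramanujan covers. For the remaining parameters the best possible eigenvalue bound is determined, and is attained up to an arbitrarily small error. For arbitrary behaviours on a $(c,d)$-regular graph, a sufficient condition for a Ramanujan realization is given in terms of the linearized sum-product receiver. As an application, every pseudocodeword of a $(c,d)$-regular binary LDPC code with $2\le c<d$ comes from a Ramanujan cover, whereas this fails for every such code with $c>d\ge2$.
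\end{abstract}

\section{Introduction}

A receiver based on the sum-product (SP) algorithm \cite{KFL} acts locally, and so behaves in the same way on a factor graph and on each of its finite covers. For binary linear codes, the normalized codewords of these covers are the rational points of the polytope used in linear-programming (LP) decoding \cite{FWK,VK}, and the same is true for nonbinary codes \cite{FSBG}. Flanagan \cite[Theorem VI.1]{F08} (see also \cite{F11}) extended this equivalence to general receivers, where the objects concerned are called \emph{pseudoconfigurations}.

The cover supplied by these results may be disconnected. Subsequently, for binary codes, Axvig \emph{et al.} \cite{Axvig} found the least degree of a cover realizing an LP pseudocodeword and gave conditions for a connected realization. Connected realizations for cycle codes were studied in \cite{Dreher}, and realizations were counted by means of the Bethe entropy in \cite{V13}. These works do not bound the expansion of the cover.

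In a separate line of work, every connected bipartite graph was shown to have \emph{Ramanujan} covers, whose spectral expansion is asymptotically optimal, first of degree two \cite{MSS1} and then of every degree \cite{HPS}. These theorems give no control over the pseudoconfigurations on the cover. Nor does it help to apply them to a given realization, since a cover inherits all the eigenvalues of the graph below it. For this reason the planting constructions of \cite{BBKMW,KY} start from a Ramanujan graph which already has the desired structure. Particular (near-)Ramanujan graphs with small, poorly expanding sets were constructed in \cite{MM,KK}.

In this paper the equivalence theorem is strengthened to one with an optimal eigenvalue bound (Theorems \ref{thm:main} and \ref{thm:lower}). The bound depends only on the largest degrees $c$ and $d$ of the variable and constraint nodes, and on a block size $k$ attached to the local behaviours. One may always take $k=d$, which returns the theorem of \cite{F08}; for a binary parity check one may take $k=2$. If the graph is $(c,d)$-regular and $(c-1)(k-1)^2<d-1$, the covers are Ramanujan. This includes all regular binary low-density parity-check (LDPC) codes with $2\le c<d$. The behaviours are unrestricted in Section \ref{sec:general}, where the criterion is related to the stability of the SP receiver on regular graphs. There we also find, up to a factor depending only on the graph, the best spectral gap with which a non-integral pseudoconfiguration can be realized, provided that the graph has minimum degree at least two and is not a cycle. All the covers are obtained by an existence argument, and no explicit bound on their degree is given.

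The proof uses the interlacing method of \cite{MSS4} and the averaging argument of \cite{HPS}. Prescribing a pseudoconfiguration introduces into the expected characteristic polynomial a determinant whose size is independent of the degree of the cover. The main step is to evaluate the effect of this determinant uniformly down to the Ramanujan bound itself.

\section{Pseudoconfigurations and their Realizations}

We use the setting of \cite{F08}. There are finitely many variables $x_i\in\cA_i$, $i\in\cI$, with finite alphabets. There are finitely many constraints $j\in\cL$, each requiring $(x_i)_{i\in\cI_j}$ to lie in a local behaviour $\cB_j$. Let $\cG$ be the bipartite graph on $\cI\cup\cL$ in which $i\sim j$ when $i\in\cI_j$, and assume that $\cG$ is connected. The pendant factor nodes, which supply only the cost function, are not part of $\cG$ and do not count towards degrees. We call $\cG$ \emph{$(c,d)$-regular} if all variable nodes have degree $c$ and all constraint nodes have degree $d$.

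The LP receiver optimizes a linear function of $\bg=(g_i^{(\alpha)})$ over the polytope $\cQ$ of pairs $(\bg,\bp)$ such that each $\bp_j=(p_{j,\bb})_{\bb\in\cB_j}$ is a probability distribution and
\begin{equation}
g_i^{(\alpha)}=\sum_{\bb\in\cB_j,\;b_i=\alpha}p_{j,\bb}
\qquad(i\sim j,\ \alpha\in\cA_i).
\label{eq:Q}
\end{equation}
An \emph{LP pseudoconfiguration} is a rational point of $\cQ$.

A \emph{cover} $Y$ of degree $M$ has $M$ copies of each node of $\cG$, and a perfect matching between the copies of any two adjacent nodes. A configuration on $Y$ is \emph{valid} if it satisfies every copy of every constraint. Its \emph{normalized vector} lists the fraction of copies of $x_i$ which equal $\alpha$, for all $i$ and $\alpha$.

\begin{definition}
An integer $M\ge2$ is \emph{admissible} for an LP pseudoconfiguration $(\bg,\bp)$ if $M\bp$ is integral. A \emph{realization} of $(\bg,\bp)$ is a cover of admissible degree $M$, with a valid configuration in which exactly $Mp_{j,\bb}$ copies of $j$ see the word $\bb$, for all $j$ and $\bb$.
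\end{definition}

By (\ref{eq:Q}), the normalized vector of a realization is $\bg$. Conversely, the frequencies of the local words in any valid configuration on a cover form a rational point of $\cQ$.

Let $A$ be the adjacency matrix of a cover $Y$ of degree $M\ge2$. On the \emph{old} vectors, those which are constant on the copies of each node, $A$ acts as the adjacency matrix $A_{\cG}$ of $\cG$. Its eigenvalues on the orthogonal complement are called \emph{new}. They are symmetric about zero, and the largest is denoted $\lambda(Y)$. Following \cite{HPS}, $Y$ is a \emph{Ramanujan cover} if $\lambda(Y)$ is at most the spectral radius of the universal covering tree. For a $(c,d)$-regular graph this radius is $\sqrt{c-1}+\sqrt{d-1}$.

Given $(\bg,\bp)\in\cQ$, each node $v$ carries a distribution $p_v$, namely $p_i(\alpha)=g_i^{(\alpha)}$ or $p_j(\bb)=p_{j,\bb}$. Its support $S_v$ is the set of \emph{states} of $v$. Functions on $S_v$ are given the norm of $L^2(p_v)$. For $i\sim j$, a function on $S_i$ is also regarded as a function on $S_j$ through $\bb\mapsto b_i$; this preserves the norm. For a function $\phi_j$ on $S_j$, we write $E_i\phi_j$ for its conditional expectation given $b_i$.

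Let $\cU$ be the space of families $\phi=(\phi_v)$, where $\phi_v:S_v\to\mathbb{R}$ has mean zero, with $\|\phi\|^2=\sum_v\|\phi_v\|^2$. Define a self-adjoint operator $K$ on $\cU$ by
\begin{equation}
(K\phi)_i=\sum_{j\sim i}E_i\phi_j,\qquad (K\phi)_j=\sum_{i\sim j}\phi_i .
\label{eq:K}
\end{equation}
In a realization, we identify $\phi$ with the vector which takes the value $\phi_v(s)$ on every copy of $v$ in state $s$. This vector is orthogonal to the old vectors, and its squared Euclidean length is $M\|\phi\|^2$.

\section{The Expected Characteristic Polynomial of a Realization}
\label{sec:poly}

Fix an LP pseudoconfiguration and an admissible $M$. Assign state $s$ to $m_{v,s}=Mp_v(s)$ of the copies of $v$. A \emph{bundle} is a triple $e=(i,j,\alpha)$ with $i\sim j$ and $\alpha\in S_i$. Its left side $\Omega_e^-$ consists of the copies of $i$ in state $\alpha$. Its right side $\Omega_e^+$ consists of the copies of $j$ whose state has $b_i=\alpha$. By (\ref{eq:Q}), both sides have $Mg_i^{(\alpha)}$ elements, and we denote this number by $n_e+1$.

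As in \cite{F08}, a perfect matching between the two sides of each bundle produces a realization. We choose these matchings uniformly and independently, and let $A$ be the resulting adjacency matrix. Let $P_e^\pm$ be the orthogonal projection onto the vectors which are supported on $\Omega_e^\pm$ and sum to zero.

Introduce indeterminates $\zeta_e,z_e$ and the linear functional
\[
\sL_e[\zeta_e^{a}z_e^{a'}]=
\begin{cases}
(-1)^a\binom{n_e}{a}^{-1}&\text{if }a=a'\le n_e,\\
0&\text{otherwise.}
\end{cases}
\]
Let $\sL$ be the result of applying all the $\sL_e$. The following lemma is a form of the averaging argument of \cite[Section 3]{HPS}; compare \cite[Section 4]{MSS4}.

\begin{lemma}\label{lem:average}
Let $N_e$ be the adjacency matrix of the random matching in bundle $e$. For any fixed square matrix $X$ of the same size,
\[
\EE\det(X-N_e)=\sL_e\big[\det(X-\EE N_e+\zeta_eP_e^-+z_eP_e^+)\big].
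\]
\end{lemma}
\begin{IEEEproof}
Put $n=n_e$, $X'=X-\EE N_e$ and $N'=N_e-\EE N_e$. Identify the two sides by a fixed bijection. Work in an orthonormal basis which contains corresponding bases of the ranges of $P_e^-$ and $P_e^+$. The only nonzero blocks of $N'$ are then $O$ and $O^T$, where $O$ is the $n\times n$ matrix of a uniformly random element of the symmetric group on $n+1$ letters in its standard representation.

Expand $\det(X'-N')$ as a signed sum of minors of $-N'$ multiplied by the complementary minors of $X'$. Let $U,U'$ be subsets of the first basis and $V,V'$ subsets of the second. The minor of $-N'$ with rows $U\cup V'$ and columns $U'\cup V$ vanishes unless $|U|=|V|$ and $|U'|=|V'|$. In that case it equals $\pm\det O_{U,V}\det O_{U',V'}$.

These two determinants are matrix entries of exterior powers of $O$. The exterior powers of orders $0,\dots,n$ of the standard representation are absolutely irreducible and pairwise inequivalent \cite{FH,HPS}. By Schur orthogonality, the product has mean zero unless $U=U'$ and $V=V'$. In that case the minor is principal and equals $(-1)^a(\det O_{U,V})^2$, where $a=|U|$, and its mean is $(-1)^a\binom na^{-1}$.

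Finally, the sum over $|U|=|V|=a$ of the principal minors of $X'$ complementary to $U\cup V$ is the coefficient of $\zeta_e^az_e^a$ in $\det(X'+\zeta_eP_e^-+z_eP_e^+)$.
\end{IEEEproof}

For $e=(i,j,\alpha)$, the projection $P_e^+$ maps $\phi\in\cU$ to the element of $\cU$ which equals $\phi_j-E_i\phi_j$ on the states of $j$ with $b_i=\alpha$, and vanishes elsewhere. Its rank on $\cU$ is
\[
\bar a_e=|\{\bb\in S_j:b_i=\alpha\}|-1 .
\]
Hence the polynomial
\[
\Delta(y,z)=\det\nolimits_{\cU}\Big(yI-K+\sum_ez_eP_e^+\Big)
\]
has degree at most $\bar a_e$ in $z_e$, and does not depend on $M$. (If $\cU=0$, then $\Delta=1$.) We also define
\begin{align*}
F={}&\prod_{i\in\cI,\ \alpha\in S_i}\Big(y+\sum_{j\sim i}\zeta_{(i,j,\alpha)}\Big)^{m_{i,\alpha}-1}\\
&\times\prod_{j\in\cL,\ \bb\in S_j}\Big(y+\sum_{i\sim j}z_{(i,j,b_i)}\Big)^{m_{j,\bb}-1}.
\end{align*}

\begin{proposition}\label{prop:chi}
We have $\EE\det(yI-A)=\det(yI-A_{\cG})\,\chi(y)$, where $\chi(y)=\sL[\Delta F]$.
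\end{proposition}
\begin{IEEEproof}
Applying Lemma \ref{lem:average} to each bundle in turn, we see that the left-hand side is $\sL$ applied to the determinant of
\[
yI-\EE A+\sum_e(\zeta_eP_e^-+z_eP_e^+).
\]
The whole space is the orthogonal sum of the following invariant subspaces.
\begin{itemize}
\item The old vectors. Here all $P_e^\pm$ vanish, and $\EE A$ acts as $A_{\cG}$.
\item The space $\cU$. Here all $P_e^-$ vanish, and $\EE A$ acts as $K$.
\item For each $v$ and $s\in S_v$, the zero-sum vectors supported on the copies of $v$ in state $s$. This space has dimension $m_{v,s}-1$, and $\EE A$ vanishes on it. The projection $P_e^\pm$ is the identity if $\Omega_e^\pm$ contains these copies, and is zero otherwise.
\end{itemize}
They contribute $\det(yI-A_{\cG})$, $\Delta$ and $F$ respectively.
\end{IEEEproof}

We next interpret $\sL$ by means of an auxiliary random graph $Z$. It has one vertex for each linear factor of $F$, counted with multiplicity, and this vertex is said to lie \emph{over} the corresponding node of $\cG$. Bundle $e$ has $n_e$ left \emph{slots} and $n_e$ right slots. A vertex owns one left slot of $e$ if $\zeta_e$ occurs in its factor, and one right slot if $z_e$ does. No slot has two owners. Thus all left slots of $e$ are owned, and exactly $\bar a_e$ right slots are vacant.

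Let $\tau$ pair the left and right slots of each bundle, uniformly and independently. Two vertices are adjacent in $Z=Z_\tau$ when they own paired slots. The \emph{matching polynomial} of a graph $Z$ with $|Z|$ vertices is
\[
\mu(Z)=\sum_{\mathfrak m}(-1)^{|\mathfrak m|}y^{|Z|-2|\mathfrak m|},
\]
where $\mathfrak m$ runs over all sets of pairwise disjoint edges.

\begin{lemma}\label{lem:slots}
Let $z^a=\prod_ez_e^{a_e}$ with $a_e\le\bar a_e$, and let $\ell=\sum_ea_e$. Mark $a_e$ vacant slots in each bundle $e$, and let $w_1,\dots,w_\ell$ be the owners of the slots paired with them. Then
\[
\sL[z^aF]=(-1)^\ell\,\EE\,\mu(Z-w_1-\dots-w_\ell),
\]
where the term under the expectation is read as zero if $w_1,\dots,w_\ell$ are not distinct. In particular, $\sL[F]=\EE\mu(Z)$.
\end{lemma}
\begin{IEEEproof}
In a term of the expansion of $F$, each vertex selects either $y$ or one of its slots. The factor $z^a$ selects the marked slots as well. For a given selection, the probability that $\tau$ pairs the selected left slots of $e$ exactly with its selected right slots is $\binom{n_e}{h}^{-1}$ if both sets have size $h$, and is zero if their sizes differ. Up to the sign $(-1)^h$, this is the value of $\sL_e$.

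Now fix $\tau$. In a selection compatible with $\tau$, the partner of each marked slot is selected. This forces $w_1,\dots,w_\ell$ to be distinct, since a vertex selects at most one slot. The remaining selected pairs form an arbitrary matching $\mathfrak m$ of $Z-w_1-\dots-w_\ell$, and the sign is $(-1)^{\ell+|\mathfrak m|}$.
\end{IEEEproof}

\section{A Sufficient Condition for Small New Eigenvalues}

\begin{definition}
A \emph{certificate at $y_0>0$} for $(\bg,\bp)$ is a family of numbers $r_{uv}>0$, one for each ordered pair of adjacent nodes, such that
\begin{align}
y_0-\sum_{u'\sim u,\ u'\ne v}r_{u'u}&\ge\frac1{r_{uv}}&&\text{for all }u\sim v,\label{eq:C1}\\
y_0-\sum_{u'\sim u}r_{u'u}&>0&&\text{for all }u,\label{eq:C2}
\end{align}
and such that the following form is positive definite on $\cU$:
\begin{equation}
q(\phi)=y_0\|\phi\|^2-\langle\phi,K\phi\rangle-\sum_{i\sim j}r_{ij}\|\phi_j-E_i\phi_j\|^2 .
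\label{eq:q}
\end{equation}
The last sum is over the edges of $\cG$, with $i\in\cI$ and $j\in\cL$.
\end{definition}

Fix a certificate, and let $\gamma>0$ be the least of the left-hand sides in (\ref{eq:C2}). For $y\ge y_0$, put $r^{(0)}_{uv}=0$ and
\begin{equation}
r^{(R+1)}_{uv}=\Big(y-\sum_{u'\sim u,\ u'\ne v}r^{(R)}_{u'u}\Big)^{-1}.
\label{eq:rec}
\end{equation}
By (\ref{eq:C1}) and induction, $r^{(R)}_{uv}\le r^{(R+1)}_{uv}\le r_{uv}$, and $r^{(R)}_{uv}$ is nonincreasing in $y$. The increments are also nonincreasing in $y$, because $r^{(1)}_{uv}=1/y$ and, for $R\ge1$,
\[
r^{(R+1)}_{uv}-r^{(R)}_{uv}=r^{(R+1)}_{uv}r^{(R)}_{uv}\sum_{u'\sim u,\ u'\ne v}\big(r^{(R)}_{u'u}-r^{(R-1)}_{u'u}\big).
\]
Therefore $r^{(R)}_{uv}$ converges, uniformly for $y\ge y_0$, to a limit $r^*_{uv}=r^*_{uv}(y)\le r_{uv}$. These limits form a fixed point of (\ref{eq:rec}).

Call a finite graph \emph{immersed} in $\cG$ if each vertex lies over a node of $\cG$, and the neighbours of a vertex over $u$ lie over distinct neighbours of $u$. Every subgraph of $Z_\tau$ is immersed. For $u\sim v$ and $R\ge1$, let $T^R_{uv}$ be the rooted tree of non-backtracking walks in $\cG$ which start at $u$, have length less than $R$, and do not begin with the edge $uv$. A walk lies over its last node, and copies of $T^R_{uv}$ are required to respect this. The next lemma is the classical recursion of Heilmann and Lieb \cite{HL} and Godsil \cite{Godsil}.

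\begin{lemma}\label{lem:match}
Let $y\ge y_0$, let $Z$ be immersed in $\cG$, and let $w$ be a vertex over $u$. Let $v\sim u$.
\begin{enumerate}
\item[(a)] $\mu(Z)>0$ and $\gamma\le\mu(Z)/\mu(Z-w)\le y$.
\item[(b)] If $w$ has no neighbour over $v$, then $\mu(Z-w)/\mu(Z)\le r^*_{uv}$.
\item[(c)] If $Z$ contains a copy of $T^R_{uv}$ rooted at $w$, then $\mu(Z-w)/\mu(Z)\ge r^{(R)}_{uv}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use induction on $|Z|$, with $\mu(\emptyset)=1$. Sorting the matchings by the partner of $w$ gives
\[
\frac{\mu(Z)}{\mu(Z-w)}=y-\sum_{w'\sim w}\frac{\mu(Z-w-w')}{\mu(Z-w)} .
\]
A neighbour $w'$ over $u'$ has no neighbour over $u$ in $Z-w$, so its term lies in $(0,r^*_{u'u}]$. The nodes $u'$ are distinct. Hence (\ref{eq:C2}) gives (a), and the fixed-point equation gives (b). For $R=1$, (c) follows from (a). For $R\ge2$, each $u'\sim u$ other than $v$ supplies a neighbour $w'$ which is the root of a copy of $T^{R-1}_{u'u}$ in $Z-w$. Its term is at least $r^{(R-1)}_{u'u}$, and (c) follows from (\ref{eq:rec}).
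\end{IEEEproof}

Let $D$ denote the largest degree in $\cG$.

\begin{proposition}\label{prop:limit}
Suppose $y_0\le D$. Then $\sL[F]>0$ for $y\ge y_0$. For each monomial $z^a$ as in Lemma \ref{lem:slots},
\[
\frac{\sL[z^aF]}{\sL[F]}\longrightarrow\prod_{e=(i,j,\alpha)}\big(-r^*_{ij}(y)\big)^{a_e}
\]
uniformly for $y\in[y_0,D]$, as $M\to\infty$ through admissible values.
\end{proposition}
\begin{IEEEproof}
Positivity follows from Lemmas \ref{lem:slots} and \ref{lem:match}(a). Let $\mathbb{P}_y$ be the distribution on pairings which gives $\tau$ a probability proportional to $\mu(Z_\tau)$. By Lemma \ref{lem:slots}, the ratio in question is $(-1)^\ell$ times the mean under $\mathbb{P}_y$ of
\[
H=\mu(Z-w_1-\dots-w_\ell)/\mu(Z),
\]
with $H=0$ if $w_1,\dots,w_\ell$ are not distinct. By Lemma \ref{lem:match}(a), $0\le H\le\gamma^{-\ell}$.

Fix $R\ge1$ and reveal pairs of $\tau$ one at a time. First reveal the partners of the marked slots, thereby finding $w_1,\dots,w_\ell$. Then reveal the partners of the other slots of these vertices, and continue until depth $R-1$ is reached from each of them. Stop and declare failure if a revealed partner is vacant, or is owned by a vertex already found. The number of steps, and the number of partners which would cause failure at any step, are bounded by a constant $C$ independent of $M$ and $y$.

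Condition on the pairs revealed so far. Let $\sigma$ be the next slot to be examined, in bundle $e$, and let $\sigma'$ be a possible partner. Consider a pairing $\tau$ which extends the revealed pairs and joins $\sigma$ to $\sigma'$. There are at least $n_e-C-1$ other unrevealed slots $\sigma_1$ on the same side of $e$ as $\sigma$. Exchanging the partners of $\sigma$ and $\sigma_1$ gives another extension $\tau_1$. The map $(\tau,\sigma_1)\mapsto\tau_1$ is injective, since $\sigma_1$ is the partner of $\sigma'$ in $\tau_1$.

The graphs $Z_\tau$ and $Z_{\tau_1}$ coincide once the owners of $\sigma$ and $\sigma_1$, where these exist, are deleted. By Lemma \ref{lem:match}(a), $\mu(Z_{\tau_1})\ge(\gamma/D)^2\mu(Z_\tau)$. For large $M$, the conditional probability that $\sigma$ is joined to $\sigma'$ is therefore at most
\[
\frac{(D/\gamma)^2}{n_e-C-1}.
\]
Each $n_e$ grows linearly with $M$. So failure has probability $O(1/M)$, uniformly in $y$.

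If there is no failure, the vertices $w_h$ are the roots of disjoint trees. If the $h$-th marked slot is in bundle $(i,j,\alpha)$, the tree at $w_h$ is a copy of $T^R_{ij}$, and $w_h$ has no neighbour over $j$. Deleting $w_1,\dots,w_\ell$ in turn and using Lemma \ref{lem:match}(b) and (c), we obtain
\[
\prod_{e=(i,j,\alpha)}\big(r^{(R)}_{ij}\big)^{a_e}\le H\le\prod_{e=(i,j,\alpha)}\big(r^*_{ij}\big)^{a_e}.
\]
Let $M\to\infty$ and then $R\to\infty$. The result follows from the uniform convergence of $r^{(R)}$ to $r^*$.
\end{IEEEproof}

We shall use the following result of Marcus, Spielman and Srivastava \cite[Theorems 3.3 and 3.4, Lemma 3.5]{MSS4}. Let $X_1,\dots,X_m$ be real symmetric matrices of the same size. Let $\Pi_1,\dots,\Pi_m$ be independent permutation matrices, each permuting some fixed set of coordinates uniformly and fixing the others. Then the expected characteristic polynomial of $\sum_l\Pi_lX_l\Pi_l^T$ has only real roots. Moreover, for each $h$, with positive probability the $h$-th largest eigenvalue of this sum is at most the $h$-th largest root.

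\begin{theorem}\label{thm:cert}
If an LP pseudoconfiguration has a certificate at $y_0$, then for every sufficiently large admissible $M$ it has a realization $Y$ of degree $M$ with $\lambda(Y)<y_0$.
\end{theorem}
\begin{IEEEproof}
All eigenvalues of a cover are at most $D$, so we may assume $y_0\le D$. Since $\Delta$ does not depend on $M$, Propositions \ref{prop:chi} and \ref{prop:limit} show that $\chi(y)/\sL[F]$ converges uniformly on $[y_0,D]$ to
\[
\det\nolimits_{\cU}\Big(yI-K-\sum_{i\sim j}r^*_{ij}(y)\sum_{\alpha\in S_i}P^+_{(i,j,\alpha)}\Big).
\]
The inner sum is the orthogonal projection $\phi\mapsto\phi_j-E_i\phi_j$. As $y\ge y_0$ and $r^*_{ij}\le r_{ij}$, the quadratic form of this operator is at least $q$. Its determinant is thus at least the determinant of $q$, a positive constant.

It follows that, for large $M$, $\chi>0$ on $[y_0,D]$. Also $\chi(y)>0$ for $y>D$, because $\chi(y)$ is the mean of $\prod(y-\lambda)$ over the new eigenvalues $\lambda$. So $\chi$ has no root in $[y_0,\infty)$.

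Let $h-1$ be the number of eigenvalues of $A_{\cG}$ in $[y_0,\infty)$. The matrix $A$ has the form $\sum_e\Pi_eX_e\Pi_e^T$, where $X_e$ is the adjacency matrix of a fixed matching in bundle $e$ and $\Pi_e$ permutes $\Omega_e^+$ uniformly. By Proposition \ref{prop:chi}, the $h$-th largest root of $\EE\det(yI-A)$ is less than $y_0$. By the result quoted above, some realization has at most $h-1$ eigenvalues in $[y_0,\infty)$. The eigenvalues of $A_{\cG}$ account for all of these, so every new eigenvalue is less than $y_0$.
\end{IEEEproof}

\section{Pseudoconfigurations on Ramanujan Covers}
\label{sec:main}

In this section the variable nodes have degree at most $c$ and the constraint nodes have degree at most $d$, where $c,d\ge2$ and $(c-1)(d-1)>1$. Define $\theta_0=\sqrt{(c-1)(d-1)}$ and, for $\theta>0$,
\[
\Lambda(\theta)=\sqrt{(\theta+c-1)(\theta+d-1)/\theta}\,.
\]
This function has its minimum at $\theta_0$ and is strictly increasing for $\theta\ge\theta_0$. Also
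\[
\Lambda(\theta_0)=\sqrt{c-1}+\sqrt{d-1},\qquad\Lambda(\theta_0^2)=\sqrt{cd}\,.
\]

\subsection{Certificates for Bounded Degrees}

For $\theta>1$, put $y_0=\Lambda(\theta)$ and, for $i\in\cI$ and $j\in\cL$,
\begin{equation}
r_{ij}=r_1=\frac{\theta+c-1}{\theta y_0},\quad r_{ji}=r_2=\frac{\theta+d-1}{\theta y_0}.
\label{eq:r}
\end{equation}
Then $r_1r_2=1/\theta$, $y_0-(c-1)r_2=1/r_1$ and $y_0-(d-1)r_1=1/r_2$. Consequently
\begin{equation}
y_0-dr_1=(\theta-1)r_1,\qquad y_0-cr_2=(\theta-1)r_2 .
\label{eq:ident}
\end{equation}
Thus (\ref{eq:C1}) and (\ref{eq:C2}) hold.

To treat $q$, let $\eta(\bp_j)$ be the least $\eta\ge0$ such that, for $\bb$ drawn from $\bp_j$,
\[
\Var\sum_{i\in\cI_j}\xi_i(b_i)\le\eta\sum_{i\in\cI_j}\Var\xi_i(b_i)
\]
for all functions $\xi_i:\cA_i\to\mathbb{R}$. This is a version of the spectral independence constant of \cite{ALO}. By the Cauchy--Schwarz inequality, $\eta(\bp_j)\le d$.

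\begin{lemma}\label{lem:eta}
If $\eta(\bp_j)\le\eta$ for all $j$ and $\theta>\max\{1,(c-1)(\eta-1)\}$, then (\ref{eq:r}) is a certificate at $\Lambda(\theta)$.
\end{lemma}
\begin{IEEEproof}
Let $\phi\in\cU$ and $V_j=\sum_{i\sim j}\|E_i\phi_j\|^2$. Then
\[
V_j=\Big\langle\phi_j,\sum_{i\sim j}E_i\phi_j\Big\rangle\le\|\phi_j\|\sqrt{\eta V_j},
\]
so $V_j\le\eta\|\phi_j\|^2$. In (\ref{eq:q}), complete the square in each $\phi_i$. Use $\|(K\phi)_i\|^2\le c\sum_{j\sim i}\|E_i\phi_j\|^2$ and $\|\phi_j-E_i\phi_j\|^2=\|\phi_j\|^2-\|E_i\phi_j\|^2$ to obtain
\begin{align*}
q(\phi)\ge{}&y_0\sum_{i\in\cI}\big\|\phi_i-(K\phi)_i/y_0\big\|^2\\
&+\sum_{j\in\cL}\Big[(y_0-dr_1)\|\phi_j\|^2-\Big(\frac c{y_0}-r_1\Big)V_j\Big].
\end{align*}
By (\ref{eq:r}) and (\ref{eq:ident}), the expression in square brackets equals
\[
\frac{\theta-1}{\theta y_0}\Big((\theta+c-1)\|\phi_j\|^2-(c-1)V_j\Big),
\]
which is positive unless $\phi_j=0$. If all $\phi_j$ vanish, the first sum is positive unless all $\phi_i$ vanish too.
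\end{IEEEproof}

\subsection{Splittable Behaviours}

The cost function depends only on $\bg$, so we are free to change $\bp$ while keeping its marginals. We use this freedom to make $\eta(\bp_j)$ small.

\begin{definition}
A behaviour $\cB_j$ is \emph{$k$-splittable} if, for all $\bb,\bb'\in\cB_j$, the positions where $\bb$ and $\bb'$ differ can be partitioned into blocks of size at most $k$ such that replacing $\bb$ by $\bb'$ on any union of blocks gives a word of $\cB_j$.
\end{definition}

Every behaviour is $d$-splittable. For $k=2$ the idea of pairing the differing positions is found in McQuillan's windable functions \cite{McQ}. The operation in the next proof is a crossover step of the kind studied in \cite{RRS}.

\begin{lemma}\label{lem:split}
Let $\cB_j$ be $k$-splittable and let $\epsilon>0$. For every rational distribution $\bp_j$ on $\cB_j$ there is a rational distribution $\bp_j'$ on $\cB_j$, with the same marginals at each position, such that $\eta(\bp_j')\le k+\epsilon$.
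\end{lemma}
\begin{IEEEproof}
Fix a partition for each pair of words. Draw $\bb$ and $\bb'$ independently from $\bp_j$. Form $\bb''$ from $\bb$ by replacing each block with the corresponding block of $\bb'$, independently with probability $1/2$. The law of $\bb''$ is rational, is supported on $\cB_j$, and has the same marginals as $\bp_j$.

Let $\xi(\bb)=\sum_i\xi_i(b_i)$, $V=\sum_i\Var\xi_i(b_i)$ and $t_i=\xi_i(b_i)-\xi_i(b_i')$. Given $\bb$ and $\bb'$, the mean of $\xi(\bb'')$ is $(\xi(\bb)+\xi(\bb'))/2$, and its variance is
\[
\frac14\sum_{\text{blocks }B}\Big(\sum_{i\in B}t_i\Big)^2\le\frac k4\sum_it_i^2 .
\]
Since $\EE\sum_it_i^2=2V$, the law of total variance gives
\[
\Var\xi(\bb'')\le\tfrac12\Var\xi(\bb)+\tfrac12kV .
\]
One step therefore replaces $\eta$ by at most $(\eta+k)/2$, and finitely many steps give the result.
\end{IEEEproof}

\subsection{The Equivalence Theorem}

For $2\le k\le d$, define
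\[
\theta_*=\max\{\theta_0,\ (c-1)(k-1)\}.
\]

\begin{theorem}\label{thm:main}
Let the degrees of $\cG$ be bounded by $c$ and $d$ as above, let every local behaviour be $k$-splittable, and let $\epsilon>0$. The following are equivalent for a vector $\bg$.
\begin{enumerate}
\item[(i)] $(\bg,\bp)$ is an LP pseudoconfiguration for some $\bp$.
\item[(ii)] $\bg$ is the normalized vector of a valid configuration on a cover $Y$ with $\lambda(Y)<\Lambda(\theta_*)+\epsilon$.
\item[(iii)] There is an integer $M_0\ge1$ such that every sufficiently large multiple of $M_0$ is the degree of a cover as in (ii).
\end{enumerate}
If moreover
\begin{equation}
(c-1)(k-1)^2<d-1,
\label{eq:threshold}
\end{equation}
then the equivalence holds with $\epsilon=0$, that is, with $\lambda(Y)<\sqrt{c-1}+\sqrt{d-1}$. If in addition $\cG$ is $(c,d)$-regular, these covers are Ramanujan.
\end{theorem}
\begin{IEEEproof}
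Clearly (iii) implies (ii). Counting local words shows that (ii) implies (i).

Assume (i), and choose $\theta>\theta_*$ with $\Lambda(\theta)\le\Lambda(\theta_*)+\epsilon$. Under (\ref{eq:threshold}) we have $\theta_*=\theta_0>(c-1)(k-1)$, and we choose $\theta=\theta_0$ instead. In both cases $\theta>1$, and there is an $\eta>k$ with $\theta>(c-1)(\eta-1)$. Lemma \ref{lem:split} gives an LP pseudoconfiguration $(\bg,\bp')$ with $\eta(\bp_j')\le\eta$ for all $j$. By Lemma \ref{lem:eta} it has a certificate at $\Lambda(\theta)$. Theorem \ref{thm:cert} now gives (iii), with $M_0$ a common denominator of $\bp'$.
\end{IEEEproof}

For $k=d$ we have $\Lambda(\theta_*)=\sqrt{cd}$, which bounds the eigenvalues of every cover. In that case the equivalence of (i) and (ii) is \cite[Theorem VI.1]{F08}.

\subsection{Optimality of the Bound}

We now show that $\Lambda(\theta_*)$ cannot be lowered. The obstruction is that small dense subgraphs force large eigenvalues. This is due to Kahale \cite{Kahale}, and biregular versions appear in \cite{AD,HMMP}. We include a proof of the form needed here.

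\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there is a $\delta\in(0,1)$, depending only on $c,d,k$ and $\epsilon$, with the following property. Let $\cG$ be $(c,d)$-regular with binary alphabets, and let every nonzero word of every $\cB_j$ have weight at least $k$. If a cover $Y$ carries a nonzero valid configuration with $g_i^{(1)}\le\delta$ for all $i$, then $\lambda(Y)>\Lambda(\theta_*)-\epsilon$.
\end{theorem}
\begin{IEEEproof}
We may assume $\epsilon<\Lambda(\theta_*)$. Let $T$ be the infinite $(c,d)$-regular tree, rooted at a variable vertex $o$. Let $T'$ be a $(c,k)$-regular subtree containing $o$; it is unique up to automorphisms of $T$ fixing $o$. Let $W_l$ count the walks of length $l$ in $T$ from $o$ to a variable vertex of $T'$. Thus $W_l=0$ for odd $l$.

Suppose that $y>0$ and $\sum_lW_ly^{-l}<\infty$, and give a walk of length $l$ the weight $y^{-l}$. Let $\rho_1$ be the total weight of the walks which start at a variable vertex and stop on first reaching a specified neighbour. Define $\rho_2$ in the same way for a constraint vertex. The walks from $o$ to a given vertex at distance $2m$ have total weight at least $(\rho_1\rho_2)^m$, and $T'$ has at least $((c-1)(k-1))^m$ such vertices. So $\rho_1$ and $\rho_2$ are finite, and
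\[
\theta=1/(\rho_1\rho_2)>(c-1)(k-1).
\]
Decomposing by the first step gives
\[
y\rho_1=1+(c-1)\rho_1\rho_2,\qquad y\rho_2=1+(d-1)\rho_1\rho_2 .
\]
Multiplying these equations, we find $y=\Lambda(\theta)\ge\Lambda(\theta_*)$.

It follows that $\limsup W_l^{1/l}\ge\Lambda(\theta_*)$. We may thus fix an even $l>0$ and a $\delta\in(0,1)$ with
\begin{equation}
W_l-\delta(cd)^{l/2}>(\Lambda(\theta_*)-\epsilon)^l .
\label{eq:W}
\end{equation}

Let $S$ be the set of variable vertices of $Y$ with value $1$. Every constraint vertex adjacent to $S$ has at least $k$ neighbours in $S$. Hence, under a covering map from $T$ to a component of $Y$ which sends $o$ into $S$, the preimage of $S$ contains the variable vertices of a copy of $T'$. Therefore $1_S^TA^l1_S\ge|S|W_l$.

The projection of $1_S$ onto the old vectors has squared length $M\sum_i(g_i^{(1)})^2\le\delta|S|$, and $\|A\|=\sqrt{cd}$. So
\[
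1_S^TA^l1_S\le|S|\big(\delta(cd)^{l/2}+\lambda(Y)^l\big).
\]
Comparison with (\ref{eq:W}) completes the proof.
\end{IEEEproof}

On any $(c,d)$-regular graph, let each $\cB_j$ consist of the binary words whose weight is divisible by $k$. The nonzero differences $b_i'-b_i$ sum to zero modulo $k$, so they split into minimal zero-sum blocks. Each block has size at most $k$, since its partial sums are distinct modulo $k$. Thus $\cB_j$ is $k$-splittable.

For rational $0<\delta\le k/d$, the vector with all $g_i^{(1)}=\delta$ belongs to an LP pseudoconfiguration: take a uniformly random word of weight $k$ with probability $\delta d/k$, and the zero word otherwise. By Theorem \ref{thm:lower}, the constant $\Lambda(\theta_*)$ in Theorem \ref{thm:main} is therefore best possible for every $(c,d,k)$. In particular, if $(c-1)(k-1)^2>d-1$, some of these vectors occur on no Ramanujan cover.

\section{Receivers with Arbitrary Local Behaviours}
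\label{sec:general}

In this section we keep $\bp$ fixed and make no assumption on the behaviours.

\subsection{Connection with the Sum-Product Receiver}

For $(\bg,\bp)\in\cQ$, consider families $\nu=(\nu_{ij})_{i\sim j}$, where $\nu_{ij}$ is a mean-zero function on $S_i$. Define
\[
(J\nu)_{ij}=\sum_{j'\sim i,\ j'\ne j}\ \sum_{i'\sim j',\ i'\ne i}E_i\nu_{i'j'},
\]
with the conditional expectation taken under $\bp_{j'}$.

Suppose that $(\bg,\bp)$ are the beliefs at an SP fixed point with positive messages. Perturbing the logarithms of the messages into $j$ by $\nu_{i'j}$ changes that of the message from $j$ to $i$ by $\sum_{i'\ne i}E_i\nu_{i'j}$, to first order. So $J$ is the Jacobian of one SP iteration, acting on logarithmic messages modulo constants.

The condition below is of Kesten--Stigum type \cite{KS}. The passage from $q$ to $J$ parallels the relation between the Bethe Hessian and the graph zeta function in \cite{WF}.

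\begin{theorem}\label{thm:SP}
Let $\cG$ be $(c,d)$-regular with $(c-1)(d-1)>1$. If the operator $J$ of an LP pseudoconfiguration has no real eigenvalue in $[\theta_0,\infty)$, then that pseudoconfiguration is realized on a Ramanujan cover of every sufficiently large admissible degree.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:cert}, it suffices to show that the form $q$ given by (\ref{eq:r}) is positive definite at $\theta=\theta_0$. Suppose that it is not. The form depends continuously on $\theta$, and by Lemma \ref{lem:eta} it is positive definite for large $\theta$. So for some $\theta\ge\theta_0$ its operator has a null vector $\phi\ne0$.

Put $\nu_{ij}=\phi_i-r_1E_i\phi_j$. By (\ref{eq:K}) and (\ref{eq:ident}), the equations for a null vector are
\[
y_0\phi_i=\sum_{j\sim i}E_i\phi_j,\qquad(\theta-1)r_1\phi_j=\sum_{i\sim j}\nu_{ij}.
\]
If $\nu=0$, then all $\phi_j$, and hence all $\phi_i$, vanish. So $\nu\ne0$. Applying $E_i$ to the second equation gives
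\[
\sum_{i'\sim j,\ i'\ne i}E_i\nu_{i'j}=\theta r_1E_i\phi_j-\phi_i .
\]
Using the first equation and $\theta r_1y_0=\theta+c-1$, we obtain
\[
(J\nu)_{ij}=\theta r_1(y_0\phi_i-E_i\phi_j)-(c-1)\phi_i=\theta\nu_{ij}.
\]
Thus $\theta$ is an eigenvalue of $J$, a contradiction.
\end{IEEEproof}

At a linearly stable SP fixed point with positive messages, $J$ has spectral radius at most $1<\theta_0$. Among the points of $\cQ$ with the same supports, $J$ varies continuously and the rational points are dense. On a regular graph as in Theorem \ref{thm:SP}, the beliefs at any such fixed point are therefore a limit of pseudoconfigurations on Ramanujan covers.

\subsection{Connectivity and the Spectral Gap}

Let $\lambda_1$ be the largest eigenvalue of $A_{\cG}$. Each component of a cover has $\lambda_1$ as a simple largest eigenvalue. Hence $Y$ is connected if and only if its \emph{gap} $\lambda_1-\lambda(Y)$ is positive.

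For a non-integral LP pseudoconfiguration we have $\cU\ne0$, and we let $\Gamma$ be the least eigenvalue of $\lambda_1I-K$ on $\cU$. The \emph{support graph} has vertices $(v,s)$ with $s\in S_v$, and an edge from $(j,\bb)$ to $(i,b_i)$ for each $i\sim j$. For binary codes, the existence of connected realizations of vertices goes back to \cite{Axvig}.

\begin{theorem}\label{thm:gap}
Suppose that $\cG$ has minimum degree at least two and is not a cycle. There is a $\kappa>0$, depending only on the graph $\cG$, such that the following hold for every non-integral LP pseudoconfiguration.
\begin{enumerate}
\item[(a)] Every realization has gap at most $\Gamma$.
\item[(b)] If $\Gamma>0$, there is a realization with gap greater than $\kappa\Gamma$ of every sufficiently large admissible degree.
\item[(c)] $\Gamma>0$ if and only if the support graph is connected. This is the case at every non-integral vertex of $\cQ$.
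\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) A vector $\phi\in\cU$ is constant on the left side of each bundle. So $\phi^TA\phi$ does not depend on the matchings, and equals $M\langle\phi,K\phi\rangle$. Taking a top eigenvector of $K$ gives $\lambda(Y)\ge\lambda_1-\Gamma$.

(b) Let $\psi$ be a positive eigenvector of $A_{\cG}$, and put $q_0(\phi)=\lambda_1\|\phi\|^2-\langle\phi,K\phi\rangle$. Expanding the squares shows that
\begin{align}
q_0(\phi)&=\sum_{i\sim j}\psi_i\psi_j\Big\|\frac{\phi_j}{\psi_j}-\frac{\phi_i}{\psi_i}\Big\|^2\nonumber\\
&\ge\sum_{i\sim j}\frac{\psi_i}{\psi_j}\|\phi_j-E_i\phi_j\|^2 ,
\label{eq:dirichlet}
\end{align}
where the inequality holds because $E_i\phi_j$ is the function of $b_i$ nearest to $\phi_j$.

Under our hypotheses the non-backtracking matrix of $\cG$ is irreducible, with Perron eigenvalue $\beta>1$ \cite{KoSu}. So there are $\omega_{uv}>0$ with $\sum_{u'\sim u,\,u'\ne v}\omega_{u'u}=\beta\omega_{uv}$. For small $t>0$, put
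\[
\epsilon_{uv}=\frac{t\omega_{uv}}{\psi_u\psi_v},\qquad r_{uv}=(1-\epsilon_{uv})\frac{\psi_u}{\psi_v}.
\]
Then
\[
\lambda_1-\sum_{u'\sim u,\ u'\ne v}r_{u'u}=(1+\beta\epsilon_{uv})\frac{\psi_v}{\psi_u}>\frac1{r_{uv}}
\]
if $t$ is small enough, and also $\lambda_1-\sum_{u'\sim u}r_{u'u}>0$. Fix such a $t$. There is a $y_1\in(0,\lambda_1)$ such that (\ref{eq:C1}) and (\ref{eq:C2}) hold for all $y_0\ge y_1$.

Let $\epsilon_0=\min\epsilon_{uv}$ and $\kappa=\min\{\epsilon_0/2,\,1-y_1/\lambda_1\}$. Since $K$ has trace zero, $\Gamma\le\lambda_1$. Thus $y_0=\lambda_1-\kappa\Gamma\ge y_1$. By (\ref{eq:dirichlet}),
\[
q(\phi)\ge\epsilon_0q_0(\phi)-\kappa\Gamma\|\phi\|^2\ge(\epsilon_0-\kappa)\Gamma\|\phi\|^2 .
\]
So we have a certificate at $y_0$, and Theorem \ref{thm:cert} applies.

(c) By (\ref{eq:dirichlet}), $q_0(\phi)=0$ if and only if $\phi_v(s)/\psi_v$ is constant on each component of the support graph. If that graph is connected, the mean-zero condition forces $\phi=0$, and so $\Gamma>0$.

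Otherwise let $C$ be a component. By (\ref{eq:Q}) and the connectedness of $\cG$, it has the same probability $\pi\in(0,1)$ under every $p_v$. Then $\phi_v=\psi_v(1_C-\pi)$ is a nonzero null vector, and $\Gamma=0$. Conditioning on $C$ and on its complement also gives two distinct points of $\cQ$, of which $(\bg,\bp)$ is a proper convex combination. So $(\bg,\bp)$ is not a vertex.
\end{IEEEproof}

\section{Example Application: LP Decoding of LDPC Codes}

Consider a linear code over a finite ring $\cR$, with local behaviours
\[
\cB_j=\Big\{\bb\in\cR^{\cI_j}:\sum_{i\in\cI_j}h_{j,i}b_i=0\Big\}.
\]
Here $\cG$ is the Tanner graph, and the vectors $\bg$ of the LP pseudoconfigurations are the normalized pseudocodewords of \cite{FWK,VK,FSBG}.

Given $\bb,\bb'\in\cB_j$, the elements $h_{j,i}(b_i'-b_i)$ at the positions where the words differ sum to zero. Partition these positions into minimal nonempty zero-sum blocks. Replacing $\bb$ by $\bb'$ on any union of blocks preserves the check. The partial sums within a minimal block are distinct, so its size is at most $|\cR|$. If $\cR=GF(2^m)$, any $m+1$ elements are linearly dependent over $GF(2)$, so the size is at most $m+1$. Thus $\cB_j$ is $|\cR|$-splittable in general, and $(m+1)$-splittable over $GF(2^m)$.

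\begin{corollary}
Let the Tanner graph be connected and $(c,d)$-regular, with $(c-1)(d-1)>1$.
\begin{enumerate}
\item[(a)] Every normalized pseudocodeword comes from a codeword on a Ramanujan cover if $(c-1)(|\cR|-1)^2<d-1$, or if $\cR=GF(2^m)$ and $(c-1)m^2<d-1$. For binary codes this condition is $c<d$.
\item[(b)] For a binary code with $c\ge d$ and any $\epsilon>0$, every normalized pseudocodeword occurs on a cover with $\lambda(Y)<\sqrt{2(c+d-2)}+\epsilon$. The constant cannot be lowered for any such code. If $c>d$, some normalized pseudocodeword occurs on no Ramanujan cover.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part (a) follows from Theorem \ref{thm:main}. For (b), take $k=2$, so that $\theta_*=c-1$ and $\Lambda(\theta_*)=\sqrt{2(c+d-2)}$. Apply Theorem \ref{thm:main}, and apply Theorem \ref{thm:lower} to the constant vectors described after its proof. If $c>d$, then $\theta_*>\theta_0$, and so $\Lambda(\theta_*)>\Lambda(\theta_0)$.
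\end{IEEEproof}

In case (a), for every channel output, the optimum of the LP decoder equals the best normalized cost of a codeword on a Ramanujan cover. Restricting graph-cover decoding to such covers therefore removes none of its pseudocodewords. For a $(3,6)$-regular binary code, every pseudocodeword occurs on a cover whose new eigenvalues are below $\sqrt2+\sqrt5\approx3.65$, whereas a general cover only satisfies the bound $\sqrt{18}\approx4.24$. In the boundary case $(c-1)(k-1)^2=d-1$, which for binary codes is $c=d$, our covers come within any $\epsilon>0$ of the Ramanujan bound, and we have not determined whether $\epsilon$ can be removed.

\end{document}
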